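# A Randomized Parallel Method of Conditional Expectations for Nonnegative Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of conditional expectations finds a point at which a function of $n$ independent variables is at least its mean. It fixes one variable at a time. Karger and Koller parallelized it for functions computed by finite automata. We give a parallel version for arbitrary *nonnegative* functions, assuming an oracle for the expectation under any product distribution. Our algorithm is randomized. For variables of polynomial range, it uses $O(\log n)$ rounds and $\mathrm{poly}(n/\epsilon)$ queries to find a point whose value is at least $1-\epsilon$ times the mean, even when such points are exponentially rare. It is an $\mathcal{RNC}$ algorithm whenever the oracle is in $\mathcal{NC}$ and $1/\epsilon$ is polynomial. We also construct small sample spaces that preserve polynomially many such expectations *from below*, up to a small relative error. Applications include finding large principal minors of matrices whose principal minors are nonnegative, and a selection problem for planar perfect matchings. Deterministic algorithms need $\Omega(n/\log n)$ rounds in this oracle model.

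## 1 Introduction

Many existence proofs end with the remark that a random variable is sometimes at least as large as its mean. Let $F$ be a function of independent variables $X_1,\dots,X_n$, and call a point "good" if $F$ is at least, or nearly at least, $E(F)$ there. The *method of conditional expectations* [ES73, Rag88] turns the remark into an algorithm. It gives each variable in turn a value that does not decrease the conditional expectation of $F$, and arrives at a good point after $n$ stages.

Can a good point be found in far fewer stages? If $F$ is nonnegative and never exceeds its mean by more than a polynomial factor, it is enough to try random points. But for determinants, partition functions and counts of combinatorial structures, the mean is often carried by exponentially rare points, which sampling does not see. The sequential method is unaffected by this. Our aim is a parallel method with the same property.

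### History

Parallel versions of the method have relied on the structure of $F$. Berger and Rompel [BR91] and Motwani, Naor, and Naor [MNN89] treated sums of terms that each depend on few variables. Later work extended these classes and reduced the work; see, for example, [Har16, Har17, GJ26].

Koller and Megiddo [KM93] proposed building a small sample space to fit a given list of constraints. Karger and Koller [KK94] showed that this can be done sequentially for any functions with conditional expectation oracles. They also gave an $\mathcal{NC}$ construction with small *relative* error, which therefore remains meaningful for very rare events. That construction applies to functions computed by finite automata, and they asked how far the class of constraints can be extended.

For functions with no structure, much depends on the oracle. If only prefixes $X_1,\dots,X_k$ may be conditioned on, a function supported on one random point forces nearly $n$ rounds. Anari, Gao, and Rubinstein [AGR24] showed that when arbitrary subsets may be conditioned on, $\tilde\Omega(n^{1/3})$ rounds are still needed just to find a point where $F\neq0$. So a general polylogarithmic method needs more. We allow the algorithm to change the biases of the variables, which is known as *weighted counting*. Formulas for expectations based on determinants or dynamic programming typically permit this.

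Two uses of weighted counting are close to ours. First, the isolation lemma of Mulmuley, Vazirani, and Vazirani [MVV87] finds a point where $F\ne0$. This settles the case of indicator functions, but it does not ensure that the value found is close to the mean. Second, one could sample a point with probability proportional to its contribution to the mean. Anari *et al.* [AHL+23] do this in polylogarithmic time under a stability assumption on the distribution. For arbitrary distributions, the sampler of [ABC+25] takes $\tilde O(\sqrt n)$ rounds. We know of no better previous bound for finding a good point.

### New results

Our main result, Theorem 2.2, is that $O(\log n)$ randomized rounds of weighted counting suffice to find a point with $F(x)\ge(1-\epsilon)E(F)$, for every nonnegative $F$ on variables of polynomial range. The number of rounds does not depend on $\epsilon$, on the range of $F$, or on how small the probabilities are. The number of queries is polynomial in $n/\epsilon$.

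The proof is in Sections 2 to 4. We push the biases of the variables toward $0$ and $1$ by a random walk that ignores $F$, so that many steps can be examined at once. Such a walk may lose an exponential factor in the expectation. However, the loss is governed by the squared gradient along the walk, and a single ascent step from a point of large gradient gains more than was lost. So each round either makes the variables more nearly deterministic or earns a surplus with which to do so later. Close to a vertex of the cube, an iterated form of isolation finishes the search.

In Section 5 we construct, in the same number of rounds, a small distribution that preserves the expectations of many nonnegative functions from below. It also preserves the expectations of bounded functions up to a small additive error. Section 6 gives applications, and Section 7 shows that randomness is necessary in the oracle model.

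These results do not subsume those of [KK94]. Their construction is deterministic and has two-sided error. Ours applies to a much larger class of functions, but it is randomized and its relative error guarantee is one-sided.

## 2 Product oracles

Let $\Omega=\{0,\dots,r-1\}^n$ with $n,r\geq 2$, and fix a product distribution $\vartheta$ on $\Omega$. All probabilities and function values are rational.

**Definition 2.1:** *A* product oracle *for a function $F$ on $\Omega$ takes a product distribution $p$ on $\Omega$ and returns $E_p(F)$. A* round *is a batch of queries made simultaneously.* ∎

Conditional expectations and values of $F$ are special cases of such queries.

**Theorem 2.2:** *Let $F\ge0$ have a product oracle, and let $0<\epsilon<1$. There is a randomized algorithm that makes $\mathrm{poly}(nr/\epsilon)$ queries in $O(\log(nr))$ rounds and, with probability at least $1-2^{-n}$, outputs a point $x$ with*
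$$F(x)\ge(1-\epsilon)E_\vartheta(F).$$
*If the oracle is in $\mathcal{NC}$ and $1/\epsilon$ is polynomially bounded, this is an $\mathcal{RNC}$ algorithm.*

Below, "with high probability" means that the failure probability can be made $2^{-q}$, for any polynomial $q$, at polynomial cost. We make no attempt to optimize the polynomials. Most of the work goes into the following weaker statement.

**Theorem 2.3:** *Let $F\geq 0$ have a product oracle, and let $p$ be any product distribution. With $\mathrm{poly}(nr)$ queries in $O(\log(nr))$ rounds we can find, with high probability, a point $x$ with $F(x)\ge E_p(F)/30$.*

One round of sampling removes the factor 30. By *probing* a point $x$ we mean asking for
$$E_\vartheta(F\mid X_1=x_1,\dots,X_{k-1}=x_{k-1},\,X_k=b)$$
for every $k$ and every value $b$ of positive probability.

**Lemma 2.4:** *Suppose $F\geq0$, $E_\vartheta(F)>0$ and $K>1$. Probe $N$ independent samples from $\vartheta$. With probability at least $1-\exp(-N\epsilon^2/2K)$, either some answer is at least $K E_\vartheta(F)$, or the average of $F$ over the samples is at least $(1-\epsilon)E_\vartheta(F)$.*

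**Proof:** Scale so that $E_\vartheta(F)=1$. Reveal the coordinates of a sample in order. Stop as soon as some possible value of the *next* coordinate would make the conditional expectation at least $K$, or when all coordinates are known. Let $Y$ be the conditional expectation when we stop. Then $0\le Y<K$, and $E(Y)=1$ by optional stopping. By the Chernoff bound, the sample average of $Y$ is at least $1-\epsilon$ with the stated probability. If no answer is at least $K$, then $Y=F$ on every sample. ∎

Theorem 2.2 follows by taking $K=30$. (If the mean is zero, any point will do.) In the first case of the lemma we apply Theorem 2.3 to the conditioned distribution, which is a product distribution. In the second case we output the best sample.

It suffices to prove Theorem 2.3 for bits. Discard the values of probability zero, and encode a variable with $r'$ remaining values by $r'-1$ independent bits. The variable takes its $j$th value if the first bit equal to 1 is the $j$th, and its last value if all the bits are 0. Suitable biases in $(0,1)$ reproduce the given distribution. Every product distribution on the bits induces one on the original variables, so the oracle is preserved.

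In the next two sections, therefore, $\Omega=\{0,1\}^n$, and a product distribution is a vector $p\in(0,1)^n$ with $p_k=\Pr(X_k=1)$. We may assume that $n\geq2$ and that $F$ is not identically zero. We write $|x-z|$ for Hamming distance.

## 3 Approaching a vertex

For a parameter $\lambda>0$, define
$$\psi(u)=\bigl(u(1-u)\bigr)^{1/4},\qquad \Psi(p)=\sum_k\psi(p_k),\qquad \Lambda_\lambda(p)=\ln E_p(F)-\lambda\Psi(p).$$
Thus $\lambda$ is a price charged for being far from a vertex. We will raise the price from $1/n$ to a large polynomial, by a constant factor per round, while hardly decreasing $\Lambda_\lambda$.

Fix $p$ and $\lambda$. Let $\mu$ be the distribution on $\Omega$ proportional to $F(x)p(x)$. Its marginals
$$\mu_k=\Pr_\mu(X_k=1)=p_k\,E_p(F\mid X_k=1)/E_p(F)$$
are available from the oracle. For each coordinate put
$$s_k=1-2p_k,\qquad t_k=\lambda\psi(p_k)/4,\qquad d_k=\mu_k-p_k,\qquad y_k=d_k-t_ks_k.$$
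Let $g_k$ be the largest of the following numbers:

- $0$;
- $4s_k(\mu_k-\frac12)$;
- $y_k^2/11$, included only if $t_k\le8$.

If $t_k\le 8$ then $|y_k|\le9$, so always $0\le g_k\le8$. Let $g(p)=\sum_kg_k$.

Our first move is an ascent step. It rests on the inequality behind the Baum–Eagon and EM iterations [BE67, DLR77].

**Lemma 3.1:** *From $p$, $\lambda$ and the marginals $\mu_k$ we can determine, separately in each coordinate, a point $T(p)$ with $\Lambda_\lambda(T(p))\ge\Lambda_\lambda(p)+g(p)$.*

**Proof:** For any product distribution $q$ we have $E_q(F)/E_p(F)=E_\mu\bigl(q(x)/p(x)\bigr)$. By Jensen's inequality, $\Lambda_\lambda(q)-\Lambda_\lambda(p)\ge\sum_kH_k(q_k)$, where
$$H_k(u)=\mu_k\ln\frac{u}{p_k}+(1-\mu_k)\ln\frac{1-u}{1-p_k}-\lambda\bigl(\psi(u)-\psi(p_k)\bigr).$$
It suffices to find $u$ with $H_k(u)\ge g_k$. If $g_k=0$, take $u=p_k$.

Suppose $s_k(\mu_k-\frac12)>0$. The reflection $u=1-p_k$ leaves $\psi$ unchanged and gives
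$$H_k(u)=(2\mu_k-1)\ln\frac{1+s_k}{1-s_k}\ \ge\ 4s_k(\mu_k-\tfrac12).$$

Suppose $t_k\le8$. Define $u=u(\theta)$ by $\frac{u}{1-u}=e^\theta\frac{p_k}{1-p_k}$. Then $\frac{d}{d\theta}\psi(u)=\psi(u)(1-2u)/4$, and so
$$\frac{dH_k}{d\theta}=\mu_k-u-\frac{\lambda\psi(u)(1-2u)}4,\qquad \frac{d^2H_k}{d\theta^2}\ge-\frac14-\frac{\lambda\psi(u)}{16}.$$
The first derivative at $\theta=0$ is $y_k$. For $|\theta|\le1$ we have $\lambda\psi(u)\le4t_ke^{1/4}<42$, so the second derivative is at least $-3$. Taking $\theta=y_k/9$ gives $H_k\ge y_k^2/9-y_k^2/54\ge y_k^2/11$. ∎

Our second move is a *random step* in coordinate $k$. It replaces $p_k$ by $p_k\pm\delta p_k(1-p_k)$ with a uniformly random sign, where $\delta$ is a small absolute constant. Steps of this kind, and a potential like $\Psi$, appear in the polarizing random walks of [CHHL19]. They are a discrete relative of stochastic localization [Eld13]. The next lemma charges the loss in a random step to the gain available from an ascent step.

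**Lemma 3.2:** *There are absolute constants $\delta,a\in(0,1)$ such that, for all $p$, $\lambda$ and $k$, the expected change in $\Lambda_\lambda$ under a random step in coordinate $k$ is at least $a\lambda\psi(p_k)-g_k/2$.*

**Proof:** We drop the subscript $k$ and put $v=p(1-p)=(1-s^2)/4$. The expectation of $F$ is affine in this coordinate, and the step multiplies it by $1\pm\delta d$. Its logarithm therefore changes on average by
$$\tfrac12\ln(1-\delta^2d^2)=-\tfrac12\delta^2d^2-O(\delta^4)d^2.$$
The step multiplies $v$ by $1\pm\delta s-\delta^2v$. Since $(1+w)^{1/4}=1+w/4-3w^2/32+O(|w|^3)$, it multiplies $\psi$ on average by $1-\delta^2(2+s^2)/32+O(\delta^3)$. Hence the expected change in $\Lambda_\lambda$ is at least
$$\frac{\delta^2}{2}\left(\frac{t(2+s^2)}4-d^2\right)-O(\delta^3)\,(t+d^2), \tag{1}$$
with an absolute implied constant.

We claim that
$$d^2\le t\left(\frac{s^2}2+\frac18\right)+189g. \tag{2}$$
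If $t>8$, this holds because $d^2\le1$. Otherwise, use $d=y+ts$ and $d=(\mu-\frac12)+s/2$ to write
$$d^2=dy+tsd=y^2+tsy+ts(\mu-\tfrac12)+\tfrac12ts^2.$$
Since $sy\le|y|\le\frac18+2y^2$ and $t\le 8$, the first two terms sum to at most $t/8+17y^2\le t/8+187g$. The third is at most $2g$. This proves (2).

By (2) and $s^2\le1$, the parenthesis in (1) is at least $t/8-189g$, and $d^2\le t+189g$. So for a small enough rational $\delta\le1/20$, expression (1) is at least
$$\delta^2t/32-200\delta^2g\ \ge\ \delta^2\lambda\psi/128-g/2.$$
Take $a=\delta^2/128$. ∎

We now combine the two moves. Let $h=\lceil n/2\rceil$.

```
Function Improve(p, λ)
  For polynomially many independent trials, in parallel:
    Choose a random sequence of distinct coordinates k(1), ..., k(h)
    P_0 ← p
    For j = 1, ..., h:
      P_j ← P_(j-1) after a random step in coordinate k(j)
  Among all P_j in all trials, let P maximize Λ_λ(P) + g(P)
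  Return T(P)
```

In each trial a coordinate moves at most once, by an amount that depends only on $p$ and a random sign. So all the points $P_j$ can be written down at once, and one round gives their expectations and marginals.

**Lemma 3.3:** *Let $c=a/4$ and $0<\eta\le1$. In one round of $\mathrm{poly}(n,\lambda,1/\eta)$ queries, `Improve` finds with high probability a point $q$ such that*
$$\Lambda_\lambda(q)\ge\Lambda_\lambda(p)+c\lambda\Psi(p)-\eta .$$

**Proof:** Consider one trial, and let $\gamma=\max_{j<h}E\,g(P_j)$, attained at $j^*$.

The coordinate moved in any given step is uniformly distributed and still has its original value. So the first term in Lemma 3.2 contributes $a\lambda\Psi(p)/n$ to the expected change in that step. Given the first $j<h$ steps, the next coordinate is uniform among $n-j\ge h$ possibilities. So the second term costs at most $\gamma/2h$ in expectation. Summing over steps,
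$$E\,\Lambda_\lambda(P_j)\ge\Lambda_\lambda(p)+\frac jn\,a\lambda\Psi(p)-\frac\gamma2\qquad(0\le j\le h).$$

Let $Y=\max_j\bigl(\Lambda_\lambda(P_j)+g(P_j)\bigr)-\Lambda_\lambda(p)$. The choices $j=h$ and $j=j^*$ give, respectively,
$$E(Y)\ge\frac{a\lambda\Psi(p)}2-\frac\gamma2\qquad\text{and}\qquad E(Y)\ge\frac\gamma2.$$
Averaging these, $E(Y)\ge c\lambda\Psi(p)$.

Each step changes $\Lambda_\lambda$ by at most $1+\lambda$, so $0\le Y\le B$ with $B=n(9+\lambda)$. It follows that $Y\ge E(Y)-\eta/2$ with probability at least $\eta/2B$. With high probability some trial achieves this, and Lemma 3.1 applies to the selected point.

The remaining $\eta/2$ pays for finite precision. The signs of $s_k(\mu_k-\frac12)$ and $t_k-8$ can be computed exactly. We compute $\Lambda_\lambda$ and the candidates for each $g_k$ to within $\kappa=\eta/(100n(1+\lambda))$. We then round each output coordinate so that $q_k$ and $1-q_k$ both change by a factor in $[e^{-\kappa},e^{\kappa}]$. This changes $\Lambda_\lambda$ by at most $n(1+\lambda)\kappa$. ∎

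**Corollary 3.4:** *Let $D=O(\log n)$ be a positive integer. With $\mathrm{poly}(n)$ queries in $O(\log n)$ rounds we can find, with high probability, a vertex $z\in\{0,1\}^n$ such that*
$$\sum_xF(x)\,4^{-D|x-z|}\ \ge\ e^{-2}E_p(F).$$

**Proof:** Let $\lambda_i=(1-c)^{-i}/n$, and let $R=O(\log n)$ be the first index with $\lambda_R\ge2D\,2^D$. Put $p^0=p$, and let $p^{i+1}$ be the result of `Improve`$(p^i,\lambda_{i+1})$ with $\eta=1/R$. Since $(1-c)\lambda_{i+1}=\lambda_i$, Lemma 3.3 says that
$$\Lambda_{\lambda_{i+1}}(p^{i+1})\ge\Lambda_{\lambda_i}(p^i)-1/R.$$
As $\Psi\le n$, the final point $q=p^R$ has $\Lambda_{\lambda_R}(q)\ge\ln E_p(F)-2$.

Let $z$ be a vertex nearest to $q$, and let $\rho_k=\min(q_k,1-q_k)$. Then
$$E_q(F)\le\sum_xF(x)\prod_{k:\,x_k\ne z_k}\rho_k\ \le\ \prod_k\max(1,4^D\rho_k)\cdot\sum_xF(x)4^{-D|x-z|}.$$
If $4^D\rho_k>1$, then $\psi(q_k)\ge(\rho_k/2)^{1/4}\ge2^{-D}$, and so $\ln(4^D\rho_k)\le2D\le\lambda_R\psi(q_k)$. The product is therefore at most $\exp(\lambda_R\Psi(q))$, and the last sum is at least $\exp(\Lambda_{\lambda_R}(q))$. ∎

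## 4 Isolating a good point

The vertex $z$ need not be good; we may even have $F(z)=0$. But the points that carry the sum in Corollary 3.4 are discounted heavily for their distance from $z$. We will spend this discount on isolating one of them.

Call a distribution *tilted* if it is proportional to $F(x)p(x)$ for some known $p\in(0,1)^n$. The marginals of a tilted distribution can be found in one round. Reweighting it coordinate by coordinate with positive factors gives another tilted distribution. Write $d(\nu,z)=E_{x\sim\nu}|x-z|$.

Let $D$ be the least positive integer with $(127/128)^D\le1/(200n^2D)$, so that $D=O(\log n)$. In this section let $\eta=1/(100D)$. The next lemma is a fractional form of the isolation lemma [MVV87], proved in the same way by varying one weight at a time.

**Lemma 4.1:** *Given a tilted distribution $\nu$ and a vertex $z$, one round of $\mathrm{poly}(n)$ queries finds, with high probability, integers $J_1,\dots,J_n\in[0,D]$ and a vertex $z'$ such that the distribution*
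$$\nu'(x)\propto\nu(x)\prod_{k:\,x_k\ne z_k}2^{J_k}$$
*satisfies $d(\nu',z')\le d(\nu',z)/40+\eta$.*

**Proof:** Choose the $J_k$ independently with $\Pr(J_k=j)=\frac1{128}(\frac{127}{128})^j$ for $j\ge0$. Let $m_k=\Pr_{\nu'}(x_k\ne z_k)$, and let $z'$ take the more likely value under $\nu'$ in each coordinate. Then
$$d(\nu',z)=\sum_km_k,\qquad d(\nu',z')=\sum_k\min(m_k,1-m_k).$$

Fix all the weights but $J_k$, and write $m(j)$ for the value of $m_k$ when $J_k=j$. Unless $m$ is constantly 0 or 1, we have $m(j)=w/(1+w)$, where $w$ doubles when $j$ increases by one. Thus
$$m(j+1)-m(j)=\frac{w}{(1+w)(1+2w)}\ \ge\ \frac13\min\bigl(m(j),1-m(j)\bigr).$$
The inequality between the outer terms also holds in the constant cases. The distribution of $J_k$ gives $E\,m(J_k+1)\le\frac{128}{127}E\,m(J_k)$. Hence $E\min(m_k,1-m_k)\le\frac3{127}E\,m_k$.

So $Y=d(\nu',z)/40-d(\nu',z')$ has nonnegative mean. Since $Y\le n/40$, we have $Y\ge-\eta$ with probability at least $\eta/n$. By the choice of $D$, some $J_k$ exceeds $D$ with probability at most $\eta/2n$, and we discard such a trial. Each trial therefore succeeds with probability at least $\eta/2n$. Success can be checked from the marginals, so we run polynomially many trials at once. ∎

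**Lemma 4.2:** *Given a vertex $z$, let $A=\sum_xF(x)4^{-D|x-z|}$. With $\mathrm{poly}(n)$ queries in $O(\log n)$ rounds we can find, with high probability, a point $x$ with $F(x)\ge A/4$.*

**Proof:** Apply Lemma 4.1 to $z$ and the distribution proportional to $F(x)4^{-D|x-z|}$, obtaining $\nu_0$ and $z_0$. Since $0\le J_k\le D$, the normalizing constant of $\nu_0$ is at least $A$, and
$$F(x)\ge A\,\nu_0(x)\,2^{D|x-z|}\quad\text{for all }x. \tag{3}$$
Put $M=d(\nu_0,z)$ and $\sigma_0=d(\nu_0,z_0)$, so that $\sigma_0\le M/40+\eta$.

Given $\nu_i$ and $z_i$, let $\sigma_i=d(\nu_i,z_i)$. If $\sigma_i\le1/2$, stop and output $z_i$. Otherwise apply Lemma 4.1 to $z_i$ and the distribution proportional to $\nu_i(x)4^{-D|x-z_i|}$, obtaining $\nu_{i+1}$ and $z_{i+1}$. Then $\nu_{i+1}(x)\propto\nu_i(x)2^{-W(x)}$, where
$$D|x-z_i|\le W(x)\le2D|x-z_i|.$$

By Jensen's inequality, $E_{\nu_i}2^{-W}\ge2^{-2D\sigma_i}$. Hence
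$$\nu_{i+1}(x)\le2^{2D\sigma_i}\nu_i(x). \tag{4}$$
Reweighting by a decreasing function of $W$ cannot increase the mean of $W$, so $d(\nu_{i+1},z_i)\le2\sigma_i$. It follows that
$$\sigma_{i+1}\le\sigma_i/20+\eta\le\sigma_i/2,\qquad |z_{i+1}-z_i|\le2\sigma_i+\sigma_{i+1}\le3\sigma_i.$$

The process therefore stops at some step $\ell=O(\log n)$, and $\sum_{i<\ell}\sigma_i\le2\sigma_0$. The output $x=z_\ell$ has $\nu_\ell(x)\ge1-\sigma_\ell\ge1/2$, so (4) gives $\nu_0(x)\ge2^{-1-4D\sigma_0}$. By the triangle inequality, $|z_0-z|\ge M-\sigma_0$ and hence $|x-z|\ge M-7\sigma_0$. Substituting in (3),
$$F(x)\ \ge\ A\,2^{D(M-11\sigma_0)-1}\ \ge\ A\,2^{-11D\eta-1}\ \ge\ A/4.\qquad∎$$

Corollary 3.4 and Lemma 4.2 prove Theorem 2.3, since $4e^2<30$.

It remains to check the $\mathcal{RNC}$ claim of Theorem 2.2. Between rounds we only choose random orders and weights, do rational arithmetic, take maxima, and approximate elementary functions to inverse polynomial accuracy. A call to `Improve` decreases $\min(p_k,1-p_k)$ by at most a constant factor. A round of this section changes each weight by a factor $2^{O(\log n)}$. So all queries have polynomial length, and each round takes polylogarithmic time on polynomially many processors. This completes the proof of Theorem 2.2.

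## 5 Constructing small distributions in $\mathcal{RNC}$

We now pass from one function to many. As in [KM93, KK94], the *size* of a distribution is the size of its support.

**Theorem 5.1:** *Let $F_1,\dots,F_m\ge0$ have product oracles, let $G_1,\dots,G_m:\Omega\to[0,1]$ be arbitrary fixed functions, and let $0<\epsilon<1$. With $\mathrm{poly}(nrm/\epsilon)$ queries in $O(\log(nr))$ rounds, a randomized algorithm constructs a distribution $\zeta$ of size $O(m\epsilon^{-3}\log 2m)$ such that, with probability at least $9/10$, for all $i$,*
$$E_\zeta(F_i)\ge(1-\epsilon)E_\vartheta(F_i)\qquad\text{and}\qquad|E_\zeta(G_i)-E_\vartheta(G_i)|\le\epsilon.$$
*It is an $\mathcal{RNC}$ algorithm if the oracles are in $\mathcal{NC}$ and $1/\epsilon$ is polynomially bounded.*

**Proof:** Ignore any $F_i$ with mean zero. Let $K=60m/\epsilon$. Draw $N=O(K\epsilon^{-2}\log2m)$ samples from $\vartheta$ and probe them for every $F_i$. Call $i$ *heavy* if some answer is at least $KE_\vartheta(F_i)$. For each heavy $i$ in parallel, Theorem 2.3 finds a point $x^i$ with $F_i(x^i)\ge(2m/\epsilon)E_\vartheta(F_i)$. Give each such point probability $\epsilon/2m$. Spread the remaining probability, which is at least $1-\epsilon/2$, evenly over the samples.

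For heavy $i$, the point $x^i$ alone contributes at least $E_\vartheta(F_i)$. By Lemma 2.4 and a union bound, every other $F_i$ has sample average at least $(1-\epsilon/2)E_\vartheta(F_i)$, which suffices. By Hoeffding's inequality, each $G_i$ has sample average within $\epsilon/2$ of its mean, and the added points change this by at most $\epsilon/2$. A large enough constant in $N$ makes the total failure probability at most $1/10$. ∎

The support of $\zeta$ thus contains a good point for *every* nonnegative combination of the $F_i$. The bounded functions allow side conditions.

**Corollary 5.2:** *Let $Q$ be an event of probability at least $\pi$, and let $F\ge0$ vanish outside $Q$, have positive mean, and have a product oracle. With $\mathrm{poly}(nr/(\epsilon\pi))$ queries in $O(\log(nr))$ rounds we can find, with high probability, a point $x\in Q$ with $F(x)\ge(1-\epsilon)E_\vartheta(F\mid Q)$.*

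**Proof:** Apply Theorem 5.1 to $F$ and the indicator of $Q$, with error $\epsilon\pi/2$. The largest value of $F$ on the support of $\zeta$ is at least
$$\frac{E_\zeta(F)}{\zeta(Q)}\ \ge\ \frac{1-\epsilon/2}{1+\epsilon/2}\,E_\vartheta(F\mid Q).$$
Repeat in parallel and keep the best point. ∎

## 6 Algorithmic applications

Throughout this section $1/\epsilon$ is polynomially bounded.

Subadditivity of entropy implies that every distribution on $\{0,1\}^n$ has a point of probability at least $2^{-H}$, where $H$ is the sum of the entropies of its coordinates. We can nearly attain this bound in parallel without being able to sample from the distribution.

**Theorem 6.1:** *Let $\mu$ be a distribution on $\{0,1\}^n$ whose probability function has an $\mathcal{NC}$ product oracle. A point with $\mu(x)\ge(1-\epsilon)2^{-H}$ can be found in $\mathcal{RNC}$.*

**Proof:** Take $F=\mu$. The oracle gives the marginals of $\mu$; let $\vartheta$ be the product distribution with these marginals. By Jensen's inequality,
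$$E_\vartheta(F)=\sum_x\mu(x)\vartheta(x)\ge2^{E_\mu\log_2\vartheta(x)}=2^{-H}.$$
Apply Theorem 2.2. ∎

The next result needs no symmetry of the matrix. It covers positive semidefinite matrices, totally nonnegative matrices and $M$-matrices.

**Theorem 6.2:** *Let $L$ be a rational $n\times n$ matrix all of whose principal minors are nonnegative, and let $0<k<n$. In $\mathcal{RNC}$ we can find a principal minor of order $k$ that is at least $1-\epsilon$ times the average of all principal minors of that order.*

**Proof:** We may assume that the average is positive. Identify $x\in\{0,1\}^n$ with a set $S$ of indices. Let $F(S)=\det L_S$ if $|S|=k$, and $F(S)=0$ otherwise. Then $E_p(F)$ is the coefficient of $w^k$ in
$$\det\bigl(\mathrm{diag}(1-p)+w\,\mathrm{diag}(p)L\bigr),$$
which is computable in $\mathcal{NC}$ [Ber84]. When every bias is $k/n$, the event $|S|=k$ has probability at least $1/(n+1)$, and all sets of size $k$ are equally likely. Apply Corollary 5.2. ∎

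Finally, consider a planar graph in which each vertex has a list of permitted subsets of its incident edges, with a probability distribution on the list. A *selection* picks one subset at each vertex. An edge survives if both of its endpoints keep it.

**Theorem 6.3:** *In $\mathcal{RNC}$ we can find a selection for which the number of surviving perfect matchings is at least $1-\epsilon$ times its expectation under independent choices.*

**Proof:** Let $F$ count the surviving perfect matchings. Under any product distribution, let $a_{u,e}$ be the probability that vertex $u$ keeps edge $e$. A perfect matching meets each vertex once, so it survives with probability $\prod a_{u,e}a_{v,e}$, taken over its edges $e=uv$. The expectation of $F$ is therefore a weighted count of the perfect matchings of a planar graph, which is in $\mathcal{NC}$ [Kas67, Vaz89]. Apply Theorem 2.2. ∎

The route through sampling would require a parallel sampler for planar perfect matchings, which is listed as an open problem in [ABC+25].

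## 7 The need for randomness

An adversary argument, in the spirit of the bounds on parallel search of Karp, Upfal, and Wigderson [KUW88], shows that Theorem 2.2 has no deterministic counterpart in the oracle model.

**Theorem 7.1:** *Let $\vartheta$ be uniform on $\{0,1\}^n$. Suppose a deterministic algorithm makes at most $M\geq1$ product queries in $R$ rounds, and for every $F\ge0$ outputs a point with $F(x)\ge E_\vartheta(F)/2$. Then $(16M)^{R+1}>2^{n-1}$. In particular, $R=\Omega(n/\log n)$ if $M$ is polynomial.*

**Proof:** Suppose not. Every query is a linear function of the values of $F$. Let $a_i(x)$ be the vector of coefficients of $F(x)$ in the queries of the first $i$ rounds, and let $T_i=(16M)^{R+1-i}$. The adversary starts with $F\equiv1$ and all points unmarked.

On seeing the queries of round $i$, it does the following $T_i$ times: among the vectors $a_i(x)$ of the unmarked points, choose a basis of maximum volume for their span, and mark its points. Let $Z_i$ be the set of points marked in this round, so that $|Z_i|\le MT_i$. By Cramer's rule, the vector of any point still unmarked is a combination of each of these bases with coefficients in $[-1,1]$. Averaging over the bases, it is a combination of the vectors of $Z_i$ with coefficients of absolute value at most $1/T_i$.

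The adversary now lowers $F$ to $1/16$ on $Z_i$. If $i>1$, it restores all earlier answers by changing each value on $Z_{i-1}$ by at most $|Z_i|/T_{i-1}\le1/16$. It then answers round $i$ according to the current $F$. If the final output is unmarked, it is marked and lowered in the same way, with compensation on $Z_R$.

The resulting function agrees with every answer. It lies in $[0,1/8]$ on the marked points, including the output, and equals 1 elsewhere. At most $(16M)^{R+1}\le2^{n-1}$ points are marked, so its mean is at least $1/2$. This is a contradiction. ∎

## 8 Conclusion

For nonnegative functions, weighted counting and random bits are enough to carry out the method of conditional expectations in logarithmically many rounds, with an arbitrarily small relative loss. The walk is allowed to lose expectation, because a large loss reveals a step that gains more.

Several questions remain. Nonnegativity is essential to the ascent step, and we have no corresponding theorem for functions of both signs. In particular, we do not know whether one can find a point with $|F(x)|\ge(1-\epsilon)|E(F)|$ in polylogarithmically many rounds. Theorem 5.1 gives no upper bound on $E_\zeta(F_i)$ when $F_i$ can greatly exceed its mean. We also do not know whether $\log n$ rounds are necessary. The questions of [KK94] about two-way automata and exact basis crashing are not settled here.
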